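# ONE ADDITIONAL CONSTRAINT CAN FORCE EXPONENTIAL-SIZE SUBMODULAR REFORMULATIONS OF RESOURCE ALLOCATION WITH AN L1-DISTANCE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract** Minamikawa and Shioura showed that the simple resource allocation problem with an $L_1$-distance constraint is a submodular resource allocation problem. We show that this fails after one more constraint is added, even if subexponentially many new variables and an arbitrary affine map back to the original variables are allowed. For an explicit family with $n$ binary variables, in which the new constraint bounds the sum of two variables, a smallest reformulation has exactly one variable for each feasible solution. This number can be $\Theta(2^n/\sqrt n)$. When the distance bound in this family is at most $(n-2)/12$, the same exact value holds for arbitrary real base polytopes that map onto the convex hull of the feasible region, and half of it is a lower bound for bisubmodular polyhedra. We also obtain exponential lower bounds without the restriction to binary variables.

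**Keywords:** Discrete optimization, resource allocation problem, polymatroid constraint, extended formulation, lower bound

## 1. Introduction

In a resource allocation problem, $N$ units of a resource are divided among activities $E=\{1,\dots,n\}$ so as to minimize a separable convex cost [10]. If the allocation must satisfy a polymatroid constraint, the problem is called the *submodular resource allocation problem*. It can be solved by a greedy algorithm [4] and by a polynomial-time scaling algorithm [9]. It is therefore useful to know which other problems can be brought into this form.

Motivated by re-allocation in bike sharing systems [6], Minamikawa and Shioura [12] studied the following problem. Here each $f_i$ is convex, $x(S)=\sum_{i\in S}x_i$, and $y\in\mathbb Z_+^n$ satisfies $y(E)=N$.

$$
\begin{array}{lll}
\text{(L1SRA)}&\text{Minimize}&\displaystyle\sum_{i=1}^n f_i(x_i)\\
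&\text{subject to}&x(E)=N,\quad \|x-y\|_1\le K,\quad x\in\mathbb Z^n_+ .
\end{array}
$$

They proved that L1SRA is a submodular resource allocation problem [12, Theorem 3.1]. They also gave a four-variable example in which a generalized upper bound constraint $x(S)\le\beta$ destroys the polymatroid structure [12, Remark 3.1]. The resulting problem is nevertheless well behaved. Shioura [14] solved M-convex function minimization under an $L_1$-distance constraint, which includes it, both by steepest descent and in polynomial time.

The example in [12] concerns only the original variables. In fact, every instance with a single additional constraint of the form $x(S)\le y(S)$, including that example, becomes a submodular resource allocation problem in at most $n^2$ new variables (Remark 3.1 below). This raises the question whether the theorem of [12] extends to additional constraints once new variables are allowed.

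The purpose of this paper is to answer this question negatively and to determine the exact cost of a reformulation. Our main instance has $n=2q+2$ activities $E=A\cup B\cup\{s,t\}$ with $|A|=|B|=q$. Writing $\chi_S$ for the characteristic vector of $S$, we take the feasible region

$$
R=\{x\in\{0,1\}^E\mid x(E)=q+1,\ \ \|x-\chi_{A\cup\{s\}}\|_1\le 2k,\ \ x_s+x_t\le1\}. \tag{1.1}
$$

If either of the last two constraints is removed, this is a submodular resource allocation problem in $n$ variables. We prove the following.

* For $1\le k\le q-1$, a submodular resource allocation problem whose feasible region maps affinely onto $R$ needs $|R|$ variables (Theorem 3.1). Listing all feasible solutions is thus an optimal reformulation. For $k=q-1$ we have $|R|=\Theta(2^n/\sqrt n)$, the largest possible order for binary allocations.
* For $1\le k\le q/12$, even a real base polytope that maps affinely onto $\operatorname{conv}R$ needs $|R|$ variables, and a bisubmodular polyhedron needs at least $|R|/2$ (Theorem 3.2). These bounds exceed $2^{0.41n}$ for $k=\lfloor q/12\rfloor$ and large $n$.
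* Without the restriction to binary variables, exponential lower bounds in all these senses hold for suitable instances of L1SRA with one constraint $x(S)\le\beta$, and for suitable instances with a second $L_1$-distance constraint.

We know of no earlier lower bound for these problems that allows new variables. The usual tools do not give exponential bounds here (see Remark 3.3). Bounds on linear extended formulations [5, 15] do not, because $\operatorname{conv}R$ has $\mathrm O(n)$ facets. Counting edge directions, the parameter studied in [13], does not either, because there are only polynomially many.

The proof of Theorem 3.1 is a closure argument on the graph of the polytope, in the spirit of the one used by Kaibel and Walter [11] for simple extensions. For Theorem 3.2 we attach an exponential sum to each feasible solution and count exponents. The condition that these sums satisfy along edges is familiar from equivariant cohomology and K-theory [1, 8], and the sums are modeled on the tautological classes of matroids [2]. No result from those theories is needed.

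## 2. Review of Base Polytopes and Exponential Sums

We use the following standard facts (see [7] and [3, Section 1]). A polytope in $\mathbb R^m$ is the *base polytope* of a real-valued submodular function if and only if each edge is parallel to some $\chi_i-\chi_j$. It is a *bisubmodular polyhedron* if and only if each edge is parallel to some $\chi_i$ or $\chi_i\pm\chi_j$. All polyhedra in this paper are bounded. The feasible regions of submodular resource allocation problems are the sets $Q\cap\mathbb Z^m$, where $Q\subseteq\mathbb R_+^m$ is a base polytope with integral vertices.

For a finite set $U\subseteq\mathbb R^n$ we define three numbers, where $\pi:\mathbb R^m\to\mathbb R^n$ ranges over all affine maps.

* $\sigma_{\mathbb Z}(U)$ is the least $m$ such that $U=\pi(M)$ for the feasible region $M\subseteq\mathbb Z^m$ of a submodular resource allocation problem.
* $\sigma(U)$ is the least $m$ such that $\operatorname{conv}U=\pi(Q)$ for a base polytope $Q\subseteq\mathbb R^m$.
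* $\sigma_\pm(U)$ is the least $m$ such that $\operatorname{conv}U=\pi(Q)$ for a bisubmodular polyhedron $Q\subseteq\mathbb R^m$.

Allocating a single unit among $|U|$ activities shows that

$$
\sigma(U)\le\sigma_{\mathbb Z}(U)\le|U|. \tag{2.1}
$$

We write $\pi(\xi)=p_0+\sum_{i=1}^m\xi_ip_i$. The equation $\operatorname{conv}U=\pi(Q)$ says exactly that, for every linear cost $c$, the optimal value over $U$ is $p_0\cdot c$ plus the optimal value over $Q$ with costs $p_i\cdot c$.

A *face* of $U$ is the set of maximizers in $U$ of a linear function. An *edge* of $U$ is a face with exactly two points, which are then called *adjacent*. The three classes of polytopes above are closed under taking faces, and the preimage of a face is a face. Hence none of the three numbers increases when $U$ is replaced by a face or by an affine image.

An *exponential sum* is a function $D(c)=\sum_p\alpha_p\exp(p\cdot c)$ of $c\in\mathbb R^n$ with finitely many nonzero real coefficients. The coefficients are determined by the function. The vectors $p\in\mathbb R^n$ with $\alpha_p\ne0$ are the *exponents* of $D$. For $\varphi\in\mathbb R^n$ and $\theta\in\mathbb R$, let $D^{\varphi=\theta}$ be the sum of the terms with $\varphi\cdot p=\theta$.

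For a family $F=(F_v)_{v\in U}$ of exponential sums, $\operatorname{supp}F$ is the set of all exponents of its members. We say that $F$ *respects* a pair $\{v,v'\}$ if

$$
F_v(c)=F_{v'}(c)\quad\text{whenever}\quad c\cdot v=c\cdot v'.
$$

**Lemma 2.1.**
(i) *If $F$ respects $\{v,v'\}$ and $\varphi\cdot v=\varphi\cdot v'$, then $F^{\varphi=\theta}$ respects $\{v,v'\}$ for every $\theta$.*

(ii) *Suppose that an exponential sum $D\neq0$ vanishes on $r$ distinct hyperplanes $\{c\mid g\cdot c=0\}$, each with $g\cdot\varphi\ne0$. Then $D^{\varphi=\theta}\ne0$ for at least $r+1$ values of $\theta$.*

(iii) *Let $\theta\in\mathbb R$. An exponential sum $D\ne0$ in $r$ variables that vanishes whenever one of the variables equals $\theta$ has at least $2^r$ terms.*

*Proof.* Every exponential sum satisfies

$$
D(c+\tau\varphi)=\sum_\theta \exp(\theta\tau)\,D^{\varphi=\theta}(c). \tag{2.2}
$$

[Proof of (i)] Take $D=F_v-F_{v'}$ and $c$ with $c\cdot v=c\cdot v'$. The left-hand side of (2.2) is zero for all $\tau$, so every coefficient on the right is zero.

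[Proof of (ii)] For generic $c$ we have $D(c)\ne0$, and the line $c+\tau\varphi$ meets the hyperplanes in $r$ distinct points. By Rolle's theorem, a nonzero exponential sum in one variable with $r$ real zeros has at least $r+1$ terms.

[Proof of (iii)] The case $r=0$ is clear. For $r\geq 1$, write $D=\sum_\lambda\exp(\lambda c_r)D_\lambda(c_1,\dots,c_{r-1})$. Each $D_\lambda$ vanishes whenever one of its variables equals $\theta$. At least two of them are nonzero, since $D$ vanishes at $c_r=\theta$. The claim follows by induction. □

Suppose now that $\pi(Q)=\operatorname{conv}U$. We put

$$
\Phi_\xi(c)=\sum_{i=1}^m\xi_i\,\psi(p_i\cdot c),
$$

where $\psi=\exp$ in the case of base polytopes and $\psi=\sinh$ in the case of bisubmodular polyhedra.

**Lemma 2.2.** *Let $\{v,v'\}$ be a face of $U$, where $v=v'$ is allowed, and let $\xi,\xi'\in Q$ be preimages of $v,v'$. Then $\Phi_\xi(c)=\Phi_{\xi'}(c)$ whenever $c\cdot v=c\cdot v'$.*

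*Proof.* The preimage of the segment $[v,v']$ is a face $Q'$ of $Q$, and $c\cdot\pi(\cdot)$ is constant on $Q'$. If $Q'$ has an edge parallel to $\chi_i-\chi_j$, then $p_i\cdot c=p_j\cdot c$. Edges parallel to $\chi_i+\chi_j$ and $\chi_i$ give $p_i\cdot c=-p_j\cdot c$ and $p_i\cdot c=0$, respectively, and they occur only when $\psi$ is odd. In all cases the linear function $\xi\mapsto\Phi_\xi(c)$ is constant along the edge. It is therefore constant on $Q'$. □

For each $v\in U$, choose a preimage $\xi\in Q$ and put $F_v=\Phi_\xi$. We call $F$ the *associated family*. It respects every edge of $U$. Its members are distinct, because the gradient of $F_v$ at $0$ is $v-p_0$. Moreover,

$$
|\operatorname{supp}F|\le m\ \text{ for base polytopes},\qquad |\operatorname{supp}F|\le 2m\ \text{ for bisubmodular polyhedra}. \tag{2.3}
$$

## 3. Lower Bounds for Reformulations

### 3.1. Structure of the instances

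Throughout this section, $|A|=|B|=q$ and $1\le k\le q-1$. Besides $R$, we consider two feasible regions without upper bounds on individual variables. With $E'=E\cup\{t'\}$, they are

$$
\begin{aligned}
R'&=\{x\in\mathbb Z_+^{E'}\mid x(E')=2q+3,\ \|x-\chi_{E'}\|_1\le2q,\ x(A\cup\{s\})\le 2q+1-k\},\\
R''&=\{x\in\mathbb Z_+^{E}\mid x(E)=2q,\ \|x-\chi_A-q\chi_s\|_1\le2k,\ \|x-\chi_{A\cup B}\|_1\le2q\}.
\end{aligned}
$$

We first change coordinates. Write $[X,Y,z]=\chi_X+\chi_Y+z\chi_t\in\mathbb R^E$, and define

$$
\begin{aligned}
V&=\{[X,Y,z]\mid X\subseteq A\cup\{s\},\ Y\subseteq B,\ z\in\{0,1\},\ |X|=|Y|\le k-z,\ s\notin X\text{ if }z=1\},\\
W&=\{[X,Y,z]\mid X\subseteq A,\ Y\subseteq B,\ z\in\mathbb Z_+,\ |X|=|Y|\le k-z\},\\
T&=\{[X,Y,0]\mid X\subseteq A,\ Y\subseteq B,\ |X|=|Y|=k\}.
\end{aligned}
$$

Then $T\subseteq V\cap W$ and $|T|=\binom qk^2$. An *exchange* replaces one element of $X$, or one element of $Y$, by another. An *insertion* adds one element to $X$ and one to $Y$. Neither changes $z$. We use the same words for the resulting pairs of points and for their difference vectors.

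**Lemma 3.1.**
(i) *The set $R$ is affinely isomorphic to $V$. Each of $R'$ and $R''$ has a face that maps affinely onto $W$.*

(ii) *In $V$, all exchanges and insertions are edges. In $W$, all exchanges with $|X|\ge k-1$ are edges.*

(iii) *Let $X\subseteq A$ and $Y\subseteq B$ have size $k-1$, and let $a\in A\setminus X$ and $b\in B\setminus Y$. Then $[X,Y,0]$, $[X,Y,1]$ and $[X+a,Y+b,0]$ are pairwise adjacent in both $V$ and $W$.*

*Proof.* [Proof of (i)] For $R$, replace $x_a$ by $1-x_a$ for $a\in A$, and replace $x_s$ by $1-x_s-x_t$. The resource constraint becomes $|X|=|Y|$, and the distance becomes $2(|Y|+z)$. This gives $V$.

For the other two regions, put $X=\{a\in A\mid x_a=0\}$ and $Y=\{b\in B\mid x_b=1\}$. Every $x\in R'$ satisfies

$$
2(x_s+x_t+x_{t'}-3)=\sum_{i\in\{s,t,t'\}}(x_i-1)+\sum_{i\in A\cup B}(1-x_i)\le\|x-\chi_{E'}\|_1\le2q .
$$

Take the face on which equality holds throughout and $x(A\cup\{s\})=2q+1-k$. It consists of the integer vectors that are binary on $A\cup B$ and satisfy

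$$
|X|=|Y|,\qquad x_s=q+1-k+|X|,\qquad x_t+x_{t'}=2+k-|X|,\qquad x_t,x_{t'}\ge1 .
$$

Putting $z=x_t-1$ gives $W$.

Similarly, the second distance constraint of $R''$ implies $x_s+x_t\le q$. The face with equality consists of the nonnegative integer vectors that are binary on $A\cup B$ and satisfy $|X|=|Y|$, $x_s+x_t=q$ and $|X|+|Y|+2x_t\le2k$. Putting $z=x_t$ gives $W$.

[Proof of (ii)] Fixing a coordinate that takes only the values 0 and 1 defines a face. In $V$, fix all coordinates on which the two points agree. The equation $|X|=|Y|$ leaves only these two points. In $W$, do the same except for $z$, and then minimize or maximize $z$.

[Proof of (iii)] Fixing all coordinates other than $a,b,t$ leaves exactly these three points, and they are affinely independent. □

### 3.2. Reformulation as submodular resource allocation problem

We call $C\subseteq U$ *closed* if it contains every point of $U$ that is adjacent to at least three points of $C$.

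**Lemma 3.2.** *Any three pairwise adjacent points of a finite set $U$ lie in a closed set of size at most $\sigma_{\mathbb Z}(U)$.*

*Proof.* Let $U=\pi(Q\cap\mathbb Z^m)$, where $Q$ is an integral base polytope and $m=\sigma_{\mathbb Z}(U)$. Form the associated family from integral preimages. We identify $F_v$ with its integral coefficient vector, indexed by the set $\Pi=\{p_1,\dots,p_m\}$.

Let $\{v,v'\}$ be an edge of $U$. Each vertex of the face of $Q$ over $[v,v']$ is integral, and so it maps to $v$ or $v'$. Hence some edge of $Q$ joins a preimage $\xi$ of $v$ to a preimage $\xi+\lambda(\chi_i-\chi_j)$ of $v'$, where $\lambda$ is a positive integer. We have $\lambda=1$, because no point of $U$ lies strictly between $v$ and $v'$. By Lemma 2.2, $F_v$ and $F_{v'}$ do not depend on the chosen preimages. Thus $F_{v'}-F_v$ is a difference of two distinct unit vectors.

For the three given points, write $F_{v_2}-F_{v_1}=\chi_p-\chi_{p'}$ and $F_{v_3}-F_{v_1}=\chi_u-\chi_{u'}$. Since $\|F_{v_2}-F_{v_3}\|_1=2$, we have $p=u$ or $p'=u'$. In either case there are an integral vector $F^*$ and a sign $\varepsilon$ such that all three points belong to

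$$
C=\{v\in U\mid \varepsilon(F_v-F^*)\text{ is a unit vector }\chi_p,\ p\in\Pi\}.
$$

The $F_v$ are distinct, so $|C|\le|\Pi|\le m$.

Let $v$ have three neighbors in $C$. Then $g=\varepsilon(F_v-F^*)$ has coordinate sum 1 and is at $L_1$-distance 2 from three distinct unit vectors. If $g$ is not a unit vector, then $\|g\|_1=3$ and $g$ has at most two positive entries. In that case $\|g-\chi_p\|_1=2$ requires $g_p>0$, which cannot hold for three indices $p$. Hence $v\in C$. □

**Theorem 3.1.** *For $1\le k\le q-1$, we have $\sigma_{\mathbb Z}(R)=|R|$. Moreover, $\sigma_{\mathbb Z}(R')$ and $\sigma_{\mathbb Z}(R'')$ are at least $\binom qk^2$.*

*Proof.* Let $U$ be $V$ or $W$, and let $C\subseteq U$ be a closed set containing a triangle from Lemma 3.1 (iii). By Lemmas 3.1 (i) and 3.2, it suffices to show that $T\subseteq C$, and that $C=V$ if $U=V$.

Call a pair of $(k-1)$-sets $X\subseteq A$, $Y\subseteq B$ *complete* if $C$ contains $[X,Y,0]$, $[X,Y,1]$ and all points $w_{ab}=[X+a,Y+b,0]$ with $a\in A\setminus X$ and $b\in B\setminus Y$. A single triangle in $C$ makes its pair complete. Indeed, every $w_{ab}$ is adjacent to $[X,Y,0]$ and $[X,Y,1]$, and the $w_{ab}$ are connected by exchanges.

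Let $(X,Y)$ be complete, and let $X'=X-a'+a$ with $a'\in X$ and $a\in A\setminus X$. For $z=0,1$, the point $[X',Y,z]$ is adjacent to $[X,Y,z]$ and to $w_{ab}$ for each of the $q-k+1\ge2$ choices of $b$. So both points lie in $C$, and $(X',Y)$ is complete. The same argument applies to exchanges in $Y$. Thus all pairs are complete, and $T\subseteq C$.

Now let $U=V$. A point $[X+s,Y,0]$ with $X\subseteq A$ and $|Y|=k$ is adjacent to at least two points $[X+a,Y,0]\in T$ and to a point $[X,Y-b,0]\in C$. Hence $C$ contains all points with $|Y|+z=k$. Every other point of $V$ has at least four neighbors obtained by insertions. Downward induction on $|Y|+z$ gives $C=V$. □

For $k=q-1$, the distance constraint in (1.1) excludes only $\mathrm O(n^2)$ vectors, so $|R|=(\frac34+\mathrm o(1))\binom n{n/2}$. By (2.1), no set of binary allocations with a fixed total needs more than $\binom n{n/2}$ variables. For $k=\lfloor q/2\rfloor$, the bound for $R'$ and $R''$ is $\Omega(2^n/n)$.

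**Remark 3.1.** Suppose that a single constraint $x(S)\le y(S)$ is added to L1SRA, as in the example of [12, Remark 3.1]. Then $n^2$ variables suffice.

For $i\ne j$, let $\xi_{ij}\in\mathbb Z_+$ count the units moved from $i$ to $j$, omitting the pairs with $i\notin S$ and $j\in S$. Add a slack variable, require all variables to sum to $\lfloor K/2\rfloor$, and impose $\sum_j\xi_{ij}\le y_i$ for each $i$. These generalized upper bounds form a polymatroid constraint, and $x=y+\sum\xi_{ij}(\chi_j-\chi_i)$ is always feasible. Every feasible $x$ arises in this way, because its gains inside $S$ can be supplied by its losses inside $S$. □

**Remark 3.2.** A bound on $\sigma_{\mathbb Z}$ does not imply a similar bound on $\sigma$. Let $U\subseteq\{0,1\}^n$, $n\geq 3$, be the set of vectors of even weight. Vectors at distance 2 are adjacent. A closed set containing $0,\chi_{\{1,2\}},\chi_{\{1,3\}}$ contains all $\chi_{\{1,j\}}$, then all $\chi_{\{i,j\}}$, and then all of $U$. Thus $\sigma_{\mathbb Z}(U)=2^{n-1}$.

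On the other hand, consider the sparse paving matroid of rank $n$ on $n$ pairs $\{i,i'\}$ whose dependent $n$-sets are the transversals with an odd number of unprimed elements. The map $x_i=(1+\xi_i-\xi_{i'})/2$ sends the transversal bases onto $U$. It sends every other base to the center of a face of the cube of dimension at least two, and such a center lies in $\operatorname{conv}U$. Hence $\sigma(U)\le2n$. This is an enveloping matroid in the sense of [3]. □

### 3.3. Representation by real base polytopes and bisubmodular polyhedra

We now show that the kind of saving seen in Remark 3.2 is impossible for $R$ when $k\le q/12$. We first prove that a family with few exponents has a nonzero finite difference of the highest possible order. We then prove that such a difference forces many exponents.

The next lemma is the step that uses the additional constraint. It relies on the two different points $[X,Y,0]$ and $[X,Y,1]$ being adjacent to the same points of $T$.

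**Lemma 3.3.** *Let $r\geq 0$, and let $A'\subseteq A$ and $B'\subseteq B$ have at least $r+2$ elements each. Let $G_0$, $G_1$ and $G_{ab}$ $(a\in A',\,b\in B')$ be exponential sums on $\mathbb R^E$ having fewer than $2^r$ distinct exponents in total. Suppose that*

$$
G_{ab}(c)=G_z(c)\quad\text{whenever}\quad c_a+c_b=zc_t\qquad(z=0,1). \tag{3.1}
$$

*If $G_{ab}-G_{ab'}-G_{a'b}+G_{a'b'}=0$ for all $a,a'\in A'$ and $b,b'\in B'$, then all $G_{ab}$ are equal.*

*Proof.* By assumption, $H_{bb'}=G_{ab}-G_{ab'}$ does not depend on $a$. Put $J=G_1-G_0$. We claim that for all distinct $b,b'\in B'$ and all integers $j\ge1$,

$$
H_{bb'}(c)=jJ(c)\quad\text{whenever}\quad c_b-c_{b'}=jc_t. \tag{3.2}
$$

Note that $H_{bb'}-jJ$ has fewer than $2^r$ terms, and that fixing variables does not increase the number of terms.

For $j=1$, fix all coordinates outside $A'$ so that $c_b-c_{b'}=c_t$. If $c_a=-c_{b'}$ for some $a\in A'$, then (3.1) gives $G_{ab}(c)=G_1(c)$ and $G_{ab'}(c)=G_0(c)$, so $H_{bb'}(c)=J(c)$. By Lemma 2.1 (iii), this equation holds for all values of the coordinates in $A'$.

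For $j\ge2$, fix all coordinates outside $B''=B'\setminus\{b,b'\}$ so that $c_b-c_{b'}=jc_t$. If $c_{b''}=c_{b'}+c_t$ for some $b''\in B''$, then induction gives

$$
H_{bb'}(c)=H_{bb''}(c)+H_{b''b'}(c)=(j-1)J(c)+J(c).
$$

Since $|B''|\ge r$, Lemma 2.1 (iii) proves (3.2).

Now take any $c$ with $c_t\ne0$, and let $c(\tau)$ be obtained from $c$ by replacing $c_b$ with $c_{b'}+\tau c_t$. We can write

$$
H_{bb'}(c(\tau))=\sum_\lambda\alpha_\lambda\lambda^\tau,\qquad J(c(\tau))=\sum_\lambda\beta_\lambda\lambda^\tau
$$

with finitely many distinct $\lambda>0$. By (3.2), $\sum_\lambda(\alpha_\lambda-j\beta_\lambda)\lambda^j=0$ for all $j\ge1$. The sequences $(\lambda^j)_j$ and $(j\lambda^j)_j$ have pairwise different growth rates, so they are linearly independent. Hence all $\alpha_\lambda$ vanish. Since $c=c(\tau)$ for some $\tau$, we get $H_{bb'}(c)=0$, and $H_{bb'}=0$ by continuity.

Thus $G_{ab}$ does not depend on $b$. By symmetry it does not depend on $a$. □

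We need notation for differences. Let $A',B'\subseteq E$ be disjoint, and let $v_0$ vanish on $A'\cup B'$. Consider the points $v_0+\chi_X+\chi_Y$ with $X\subseteq A'$ and $Y\subseteq B'$. Those with prescribed $|X|$ and $|Y|$ form a *layer* over $(A',B')$. Those with $|X|=|Y|\le h$, for a given $h$, form a *stack* over $(A',B')$. For example, $T$ is a layer over $(A,B)$.

Put $\Delta_gF_v=F_{v+g}-F_v$. A *difference* of $F$ on a layer or stack is an exponential sum $\Delta_{g_1}\cdots\Delta_{g_r}F_v$, where the $g_i$ are exchanges or insertions with pairwise disjoint supports and all $2^r$ points involved lie in the set. It is a *$(d,d')$-difference* if it uses $d$ exchanges in $A'$, $d'$ exchanges in $B'$, and no insertions. If $F$ respects the pairs involved in direction $g_i$, then the difference vanishes on the hyperplane $g_i\cdot c=0$.

**Lemma 3.4.** *Let $q\ge 2k$, and let $F$ be a family of distinct exponential sums that respects all edges of $V$, or all edges of $W$. If $|\operatorname{supp}F|<2^{q-2k}$, then $F$ has a nonzero $(k,k)$-difference on $T$.*

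*Proof.* Choose a nonzero $(d,d')$-difference $D$ on $T$ with $d+d'$ maximum. Since the $F_v$ are distinct, $d+d'\ge1$. Suppose that $(d,d')\ne(k,k)$. After interchanging $A$ and $B$ if necessary, we have $d<k$ and $d'\ge1$.

Write $D=\Delta_{\chi_{b_1}-\chi_{b_0}}\Delta'F_v$, where $b_0,b_1\in B$, $v=[X,Y,0]$, and $\Delta'$ is the product of the other operators. As $d<k$, some $a_0\in X$ is not used by any of the exchanges. Put $w=v-\chi_{a_0}-\chi_{b_0}$.

Let $A'$ and $B'$ consist of the elements of $A$ and $B$ that lie neither in the support of $w$ nor in an exchange of $\Delta'$. Each has at least $q-2k+2$ elements. Define

$$
G_{ab}=\Delta'F_{w+\chi_a+\chi_b}\quad(a\in A',\ b\in B'),\qquad G_z=\Delta'F_{w+z\chi_t}\quad(z=0,1).
$$

These sums satisfy (3.1) by Lemma 3.1 (iii), and $G_{a_0b_1}-G_{a_0b_0}=D\ne0$. By Lemma 3.3 with $r=q-2k$, some $G_{ab}-G_{ab'}-G_{a'b}+G_{a'b'}$ is nonzero. This is a $(d+1,d')$-difference on $T$, contrary to the choice of $D$. □

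The following two lemmas turn a nonzero difference into a count of exponents.

**Lemma 3.5.** *Let $F$ respect all exchanges of a layer over $(A',B')$. If $F$ has a nonzero $(d,d')$-difference on the layer, then*

$$
|\operatorname{supp}F|\ge\binom{|A'|}{d}\binom{|B'|}{d'}.
$$

*Proof.* We use induction on $|A'|+|B'|$. The case $d=d'=0$ is clear, so by symmetry let $d\ge1$. Put $\alpha=|A'|$ and $\beta=\binom{|B'|}{d'}$. For $\ell\in A'$, fixing coordinate $\ell$ divides the layer into two layers over $(A'-\ell,B')$. By Lemma 2.1 (i), every family $F^{\chi_\ell=\theta}$ respects the exchanges of both.

We first make an observation. Suppose that a nonzero $(d,d')$-difference $D'$ has an exchange that uses $\ell$. By Lemma 2.1 (ii), $(D')^{\chi_\ell=\theta}\ne0$ for at least two values of $\theta$. For each of them, $F^{\chi_\ell=\theta}$ has a nonzero $(d-1,d')$-difference on one of the two smaller layers. By induction,

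$$
|\{p\in\operatorname{supp}F\mid p_\ell=\theta\}|\ge\binom{\alpha-1}{d-1}\beta\quad\text{for at least two values of }\theta. \tag{3.3}
$$

Let $D=\Delta_g\Delta'F_v$ be the given difference, where $g=\chi_a-\chi_{a'}$ with $a,a'\in A'$. If $\alpha=2d$, then (3.3) with $\ell=a$ finishes the proof, because $2\binom{2d-1}{d-1}=\binom{2d}d$.

If $\alpha>2d$, choose $\ell\in A'$ not used by any exchange of $D$. Besides $v$ and $v+g$, the layer has a third point $u$ that agrees with $v$ outside $\{a,a',\ell\}$. It differs from each of $v$ and $v+g$ by an exchange using $\ell$. Since

$$
D=(\Delta'F_{v+g}-\Delta'F_u)+(\Delta'F_u-\Delta'F_v),
$$

one of the two summands is nonzero, and (3.3) holds for this $\ell$.

Choose $\theta_0$ with $D^{\chi_\ell=\theta_0}\ne0$. All points involved in $D$ lie in one of the smaller layers, so induction gives at least $\binom{\alpha-1}d\beta$ exponents with $p_\ell=\theta_0$. By (3.3), at least $\binom{\alpha-1}{d-1}\beta$ exponents have $p_\ell\ne\theta_0$. The total is at least $\binom\alpha d\beta$. □

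**Lemma 3.6.** *Let $F$ respect all exchanges and insertions of a stack over $(A',B')$. If $F$ has a nonzero $(d,d)$-difference on the stack, then*

$$
|\operatorname{supp}F|\ge\sum_{i=0}^d\binom{|A'|}i\binom{|B'|}i .
$$

*Proof.* For $i=d,d-1,\dots,0$, we construct a nonzero difference $D_i$ with $i$ exchanges in $A'$, $i$ exchanges in $B'$ and $d-i$ insertions. The difference $D_d$ is given.

For $i\ge1$, write $D_i=\Delta_{\chi_{a_1}-\chi_{a_0}}\Delta_{\chi_{b_1}-\chi_{b_0}}\Delta'F_v$ with $a_0,a_1\in A'$ and $b_0,b_1\in B'$, and put $w=v-\chi_{a_0}-\chi_{b_0}$. For any function $Z$ we have

$$
D_i=\sum_{\mu,\nu\in\{0,1\}}(-1)^{\mu+\nu}\bigl(\Delta'F_{w+\chi_{a_\mu}+\chi_{b_\nu}}-Z\bigr), \tag{3.4}
$$

because the signs sum to zero. Take $Z=\Delta'F_w$, all of whose points lie in the stack. One of the four brackets is nonzero, and we take it as $D_{i-1}$.

The sum $D_i$ vanishes on $d-i$ distinct hyperplanes $c_a+c_b=0$. Put $\varphi=\chi_{A'}$. By Lemma 2.1 (ii), $D_i^{\varphi=\theta}\ne0$ for at least $d-i+1$ values of $\theta$. We can therefore choose distinct values $\theta_d,\theta_{d-1},\dots,\theta_0$, in this order, with $D_i^{\varphi=\theta_i}\ne0$.

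Expanding the insertions writes $D_i$ as a signed sum of $(i,i)$-differences, each on a single layer. Hence $F^{\varphi=\theta_i}$ has a nonzero $(i,i)$-difference on some layer. It respects the exchanges of that layer by Lemma 2.1 (i). Lemma 3.5 gives at least $\binom{|A'|}i\binom{|B'|}i$ exponents with $\varphi\cdot p=\theta_i$. Summing over $i$ proves the claim. □

We can now determine $\sigma(R)$.

**Theorem 3.2.** *Let $1\le k\le q/12$. Then*

$$
\sigma(R)=|R|=\sum_{i=0}^k\binom{q+1}i\binom qi+\sum_{i=0}^{k-1}\binom qi^2,\qquad \sigma_\pm(R)\ge\frac{|R|}2 .
$$

*For $U\in\{R',R''\}$, we have $\sigma(U)\ge\binom qk^2$ and $\sigma_\pm(U)\ge\frac12\binom qk^2$.*

*Proof.* Let $V_z$ be the set of points of $V$ whose $t$-coordinate is $z$. Then $V_0$ is a stack over $(A\cup\{s\},B)$ and $V_1$ is a stack over $(A,B)$. Their sizes are the two sums in the statement. Let $\eta$ be the binary entropy function, so that $\eta(1/12)=0.4138\ldots<5/12$. Then

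$$
|T|\le|V|\le\sum_{i=0}^k\binom qi^2+2\sum_{i=1}^k\binom q{i-1}\binom qi\le\Bigl(\sum_{i=0}^k\binom qi\Bigr)^2\le2^{2q\eta(1/12)}\le2^{q-2k}. \tag{3.5}
$$

By (2.1), (2.3) and Lemma 3.1 (i), it suffices to show that an associated family $F$ has at least $|T|$ exponents in the case of $W$, and at least $|V|$ exponents in the case of $V$. By (3.5), we may assume that $|\operatorname{supp}F|<2^{q-2k}$. Lemma 3.4 then gives a nonzero $(k,k)$-difference $D$ on $T$. For $W$, Lemmas 3.1 (ii) and 3.5 complete the proof.

Consider $V$. By Lemmas 3.1 (ii) and 2.1 (i), each family $F^{\chi_t=\theta}$ respects all exchanges and insertions in $V_0$ and in $V_1$. Choose $\theta_0$ with $D^{\chi_t=\theta_0}\ne0$. Lemma 3.6, applied to $V_0$, gives at least $|V_0|$ exponents with $p_t=\theta_0$.

Next expand $D$ as in (3.4), now with $Z=\Delta'F_{w+\chi_t}$. We find $a\in A$ and $b\in B$ such that

$$
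D'=\Delta'F_{w+\chi_a+\chi_b}-\Delta'F_{w+\chi_t}\ne0 .
$$

By Lemma 3.1 (iii), $D'$ vanishes on the hyperplane $c_a+c_b=c_t$. By Lemma 2.1 (ii), there is $\theta_1\ne\theta_0$ with $(D')^{\chi_t=\theta_1}\ne0$. Thus $F^{\chi_t=\theta_1}$ has a nonzero $(k-1,k-1)$-difference on $V_0$ or on $V_1$. In either case, Lemma 3.6 gives at least $\sum_{i=0}^{k-1}\binom qi^2=|V_1|$ exponents with $p_t=\theta_1$. Hence $|\operatorname{supp}F|\ge|V_0|+|V_1|=|V|$. □

For $k=\lfloor q/12\rfloor$ we have $\binom qk^2=2^{\eta(1/12)n-\mathrm O(\log n)}$, so all bounds in Theorem 3.2 exceed $2^{0.41n}$ for large $n$.

For each fixed even distance bound $K=2k\ge2$, the theorem gives $\sigma(R)=\Theta(n^K)$ as $n$ grows. This exponent is the largest possible whatever constraints are added to L1SRA, since at most $(2n+1)^K$ integer vectors satisfy $\|x-y\|_1\le K$. We do not determine $\sigma(R)$ for $k>q/12$.

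**Remark 3.3.** The set $R$ is simple in other respects. Let $P$ be the matroid base polytope obtained from (1.1) by dropping the distance constraint and taking the convex hull. On $P$, the distance constraint is the single inequality $x(B)+x_t\le k$. Its left-hand side is integral at the vertices of $P$ and changes by at most one along each edge, so the cut creates no new vertices. Thus $\operatorname{conv}R$ is $P$ cut by one half-space, and it has $\mathrm O(n)$ facets. Each of its edges lies in a face of $P$ of dimension at most two and so changes at most four coordinates. It therefore has $\mathrm O(n^4)$ edge directions.

Moreover, the parts of $R$ with $x_t=0$ and $x_t=1$ are binary instances of L1SRA after deleting fixed coordinates. By [12, Theorem 3.1] and the fact that intersection with an integral box preserves integral base polytopes [7], both are base families of matroids. Theorem 3.2 therefore also shows that the convex hull of two matroid base polytopes on $n$ elements may fail to be an affine image of any base polytope or bisubmodular polyhedron in fewer than $2^{0.41n}$ variables. □
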